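# Nearest Subspace Search in Almost Linear Space, for Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest subspace search asks which of $n$ stored low-dimensional subspaces is closest to a query. In high dimensions, the known data structures with multiplicative guarantees need quasi-polynomial space, or a large polynomial when the subspaces are lines. We give a black-box reduction from this problem to ordinary near neighbor search, valid in every norm. Suppose points can be searched with space $n^{1+\sigma}$ and query time $n^\rho$. Then $k$-dimensional data can be searched with $\ell$-dimensional queries, at essentially the same approximation and space, with query exponent arbitrarily close to
$$\max\Big\{\rho,\ 1-\frac{1+\sigma}{(k+1)(\ell+1)}\Big\}.$$
The objects may be affine subspaces or convex hulls. For point queries, each term is inherited from a classical special case. A version with a weaker exponent holds for polynomial manifolds.

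## 1 Introduction

The subject of this paper is *nearest subspace search*. We are given sets $X_1,\dots,X_n\subset\mathbb R^d$ of dimension at most $k$. For a query $Y\subset \mathbb R^d$ of dimension at most $\ell$, we want to find, approximately,
$$i^*=\arg\min_{i}\ \min_{x\in X_i,\ y\in Y}\|x-y\|. \tag{1}$$
Here $k$ and $\ell$ are constants, while $n$ and $d$ are large.

The case $k=\ell=0$ is ordinary nearest neighbor search. If the $X_i$ are flats (affine subspaces) and $Y$ is a point, then (1) is the nearest subspace classifier [7]. If $Y$ is also a flat, it is classification by tangent distance [19]. Convex hulls give the classifier of [22], and flats or simplices spanned by dictionary atoms give sparse regression [14].

**Known results:** For flats and point queries in $\ell_2$, Magen [16] obtained approximation $1+\varepsilon$ with query time $\mathrm{poly}(d,\log n,1/\varepsilon)$ and quasi-polynomial space. Mahabadi [17] obtained polynomial space for lines, at about $n^7$ times the space of a point structure (see [14]). Splitting the data into small groups lowers the space to $n^{1+\delta}$, but the query exponent then tends to 1 as $\delta\to0$. Mulzer et al. [18] identify space as the obstacle to using these methods.

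Basri et al. [7] map subspaces and queries to points, without a multiplicative guarantee. Agarwal, Rubin and Sharir [3] obtain space about $n^{k+1}$, and a space–time tradeoff, for constant $d$. In $\ell_1$, Sun et al. [21] reduce the dimension but scan all $n$ subspaces. The reverse problem, with points as data and flats as queries, is treated in $\ell_2$ by [4, 18].

**Our contribution:** We reduce (1) to point search in the same norm, with an arbitrarily small loss in the approximation factor and the space exponent (Theorem 1). For $k$-flats and point queries in $\ell_2$, and any $c>1$ and $\varepsilon,\delta>0$, this gives approximation $(1+\varepsilon)c$ with
$$\text{space } n^{1+\delta}\qquad\text{and query time } n^{\max\{(2c^2-1)/c^4,\ k/(k+1)\}+\delta},$$
up to factors polynomial in $d$. To our knowledge, this is the first query exponent that stays below 1 as the space approaches linear, even for lines. The theorem also covers the whole space–time tradeoff, flat queries, convex hulls and other norms. Theorem 2 extends it to curved objects.

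## 2 Review: Near Neighbor Search and Range Searching

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The norm in (1) is assumed to satisfy
$$|z|\le\|z\|\le\kappa|z|,\qquad \kappa=d^{O(1)}.$$
By John's theorem, every norm has this property after a linear change of coordinates. For $\ell_p$ norms, scaling suffices.

A semialgebraic set has *complexity* at most $b$ if it is defined by a Boolean formula in at most $b$ polynomial inequalities of degree at most $b$. We use the usual randomized real RAM of range searching, in which operations on semialgebraic sets of constant dimension and complexity take constant time.

A *$k$-polyhedron* is a nonempty set $\mathrm{conv}(\text{points})+\mathrm{cone}(\text{directions})$ of dimension at most $k$, with $O(1)$ generators. Flats, simplices and simplicial cones are examples. The class is closed under affine maps and under nonempty intersections with $O(1)$ halfspaces. Until Section 5, the data are $k$-polyhedra and the queries are $\ell$-polyhedra.

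**Definition ($c$-NN):** *Sets $X,Y$ are $r$-near if $\|x-y\|\le r$ for some $x\in X$ and $y\in Y$. A $c$-NN structure for radius $r$ only reports objects that are $cr$-near the query. For each fixed query that has an $r$-near object, it reports an object with probability at least $2/3$.*

If the optimum of (1) lies in $[r_{\min},r_{\max}]$, then $O(1+\varepsilon^{-1}\log(r_{\max}/r_{\min}))$ such structures approximate it within a factor $(1+\varepsilon)c$. We therefore study $c$-NN, and scale so that $r=1$.

### 2.1 Searching among points

A *$(c,\sigma,\rho)$ point structure* solves $c$-NN for $N$ points and point queries with space $d^{O(1)}N^{1+\sigma}$ and query time $d^{O(1)}N^\rho$. Here $c\ge1$, $\sigma\ge0$ and $0\le\rho\le1$. By repetition, we take its success probability to be at least $0.9$.

**Fact 1** [5]: In $\ell_2$, such structures exist, up to factors $N^{o(1)}$, whenever $c>1$ and
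$$c^2\sqrt\rho+(c^2-1)\sqrt\sigma\ge\sqrt{2c^2-1}.$$
The same holds in $\ell_1$ with $c$ in place of $c^2$.

### 2.2 Canonical subsets

Let $Z(f)$ be the real zero set of a polynomial $f$. The connected components of its complement are the *cells* of $f$.

**Fact 2:** Let $0\le j<m$ and $E\ge1$. Consider a list of $N$ semialgebraic sets in $\mathbb R^m$, of dimension at most $j$ and complexity at most $b$. There is a nonzero polynomial of degree $O(E)$ with $O(E^m)$ cells, each meeting $O(N/E^{m-j})$ of the sets [12, 13]. For fixed $E$, it can be found in expected time $O(N)$ [2]. The zero set of any nonzero polynomial of degree at most $b$ meets $O(E^{m-1})$ of these cells [20]. The constants in the combinatorial bounds depend only on $m$ and $b$.

**Definition ($g$-dimensional predicate):** *An atomic test on an item $X$ and a query $Y$ has the form $(\xi(X),\zeta(Y))\in\Sigma$. Here $\xi(X)$ and $\zeta(Y)$ have at most $g$ real coordinates each, and $\Sigma$ is semialgebraic of constant complexity. A predicate is $g$-dimensional if it is a Boolean function of $O(1)$ atomic tests.*

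Different tests may use different maps $\xi,\zeta$. A condition on $X$ alone or on $Y$ alone is atomic. In our applications, these maps take constant time once the objects have been projected to constant dimension.

The next lemma uses standard multilevel range searching techniques; see [1, 2]. We include a proof because we need bounds on the sizes of the returned subsets.

**Lemma 1.** *Fix $g\ge2$, $\sigma\ge0$, $\tau\ge\max\{0,1-(1+\sigma)/g\}$ and $\gamma>0$. Given a $g$-dimensional predicate and $N$ items, one can build a list $\mathcal C$ of nonempty "canonical" subsets with*
$$\sum_{S\in\mathcal C}|S|^{1+\sigma}=O(N^{1+\sigma+\gamma}). \tag{2}$$
*For each query $Y$, the items satisfying the predicate are partitioned by a sublist $\mathcal C(Y)$ with*
$$\sum_{S\in\mathcal C(Y)}|S|^{\tau}=O(N^{\tau+\gamma}). \tag{3}$$
*The space and expected construction time obey the bound in (2). Pointers to the members of $\mathcal C(Y)$ are found within the bound in (3).*

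**Proof:** It suffices to treat one atomic test. For a conjunction, we build the structure for each test on every canonical subset of the previous test, and the losses $\gamma$ add. A general predicate is a disjoint union of $O(1)$ conjunctions of tests and negated tests. We may also assume $\sigma\le g-1$, since for larger $\sigma$ we have $|S|^{1+\sigma}\le N^{1+\sigma-g}|S|^g$.

Let $\xi\in\mathbb R^{g_1}$ and $\zeta\in\mathbb R^{g_2}$, with $g_1,g_2\le g$. We use induction on $g_1+g_2$, for all constant complexities at once. If $g_1=0$ or $g_2=0$, one canonical subset suffices. Otherwise, take a large constant $\lambda$ and set $u=\lambda^{g-1-\sigma}$ and $v=\lambda^\sigma$. Then
$$uv=\lambda^{g-1},\qquad uv^g=(uv)^{1+\sigma},\qquad u^{1-1/g}\le(uv)^\tau. \tag{4}$$

*Partitioning the items.* Apply Fact 2 to the points $\xi$, with $E=\lceil u^{1/g_1}\rceil$. This gives $O(u)$ cells with $O(N/u)$ items each. The items of each cell form a canonical subset. For a fixed $\zeta$, the test is constant on all but $O(u^{1-1/g})$ cells. We call these exceptional cells *crossed*.

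*Partitioning the queries.* For an item $\xi$, let $H_\xi\subset\mathbb R^{g_2}$ be the union of the zero sets of those defining polynomials of $\Sigma$ that do not vanish identically once $\xi$ is substituted. For each item cell, apply Fact 2 to the sets $H_\xi$ of its items, with $E=\lceil v\rceil$. This gives $O(v^g)$ query cells, each met by $O(N/(uv))$ of the sets.

If $H_\xi$ misses a query cell, the test for $\xi$ is constant on that cell. Those items for which it is true form a canonical subset. We recurse on the items whose $H_\xi$ meets the cell.

*Zero sets.* Let $f$ be one of these partitioning polynomials. After a linear change of coordinates and scaling, $f$ is monic in its last variable. A point of $Z(f)$ is then specified by its other coordinates and the index of a real root. For each of the at most $\deg f$ indices, the test becomes a semialgebraic test of constant complexity with one variable fewer. Hence items on a zero set, and queries on a zero set, are handled by $O(1)$ structures given by the induction hypothesis.

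*Cost.* A query reports the item cells on which the test is always true. In each crossed cell it locates its query cell, reports that cell's canonical subset, and recurses. It also consults the applicable zero-set structures.

Let $F(N)$ bound the space, the expected construction time and the sum in (2). Let $T(N)$ bound the query time and the sum in (3). Then
$$F(N)\le Cuv^g\,F\big(CN/(uv)\big)+O_\lambda(N^{1+\sigma+\gamma}),$$
$$T(N)\le Cu^{1-1/g}\,T\big(CN/(uv)\big)+O_\lambda(N^{\tau+\gamma}),$$
where $C$ does not depend on $\lambda$. By (4), for large $\lambda$ both $Cuv^g(C/(uv))^{1+\sigma+\gamma}$ and $Cu^{1-1/g}(C/(uv))^{\tau+\gamma}$ are at most $1/2$. The claimed bounds follow by induction on $N$. $\Box$

## 3 Review of Two-Scale Search for Point Data

For point data and flat queries in $\ell_2$, Andoni et al. [4] and Mulzer et al. [18] work at two scales. A random projection to constant dimension estimates distances within a factor $n^{\delta}$. Where this is too coarse, the points form a cluster around a flat. Such a cluster is searched by discretization, combined with a point structure orthogonal to the flat. In [18], these point structures are attached to the nodes of a partition tree inside the flat. We keep this division into two scales.

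### 3.1 Intuition for the new scheme

A data point lies in one place, so it can be assigned to one cluster. A data flat can be approached at arbitrarily many distant places, with different neighbors at each. Storing it once per place costs too much space.

We proceed in two steps. First, suppose we know a subspace $U$ of constant dimension, the *anchor*, that passes within $n^{O(\delta)}$ of the place where the query approaches its neighbor. Then the relevant components orthogonal to $U$ are bounded and can be discretized. The components inside $U$ may be unbounded, but they can be compared by range searching.

Second, we let the query choose an anchor spanned by $\ell+1$ members of a small random sample. One such anchor works for all but an $n^{-\delta}$ fraction of the data. Another range query locates the exceptions, and we recurse on them.

## 4 The New Scheme: Anchored Search

Fix a $(c,\sigma,\rho)$ point structure and $\varepsilon\in(0,1)$. Assume $k+\ell\ge1$, and put
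$$g=(k+1)(\ell+1),\qquad \tau=\max\Big\{\rho,\ 1-\frac{1+\sigma}{g}\Big\}. \tag{5}$$

### 4.1 Proximity in constant dimension

The following lemma makes our exponent independent of the dimension in which the range queries take place.

**Lemma 2.** *Let $D$ be a constant and $\theta>0$. For $k$-polyhedra $X$ and $\ell$-polyhedra $Y$ in $\mathbb R^D$, the predicate*
$$\text{“}\,|x-y|_\infty\le\theta\ \text{ for some } x\in X,\ y\in Y\,\text{”}$$
*is $g$-dimensional.*

**Proof:** Write each generator as $(x,t)$, with $t=1$ for a point and $t=0$ for a direction. By repeating generators, we may fix their number. In $\mathbb R^{2D+2}$, form a *data column* $(x,-x,t,0)$ for each generator of $X$ and a *query column* $(-y,y,0,t)$ for each generator of $Y$. The data columns have rank at most $k+1$, and the query columns have rank at most $\ell+1$.

The predicate holds exactly when $\beta=(\theta\mathbf 1,\theta\mathbf 1,1,1)$ is a nonnegative combination of these columns and the first $2D$ standard basis vectors. By Carathéodory's theorem, it suffices to consider linearly independent sets of columns. Each such set extends to a basis by standard basis vectors. By Cramer's rule, the predicate is therefore determined by the signs of the maximal minors of the matrix that contains the data columns, the query columns, all standard basis vectors and $\beta$. There are $O(1)$ such minors.

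Fix one, with $a$ data columns and $a'$ query columns. Its other columns are constant. The minor vanishes identically if $a>k+1$, if $a'>\ell+1$, or if the constant columns are dependent. Otherwise, a fixed change of basis shows that it is a nonzero constant times $\det[A\mid B]$. Here $A\in\mathbb R^{(a+a')\times a}$ depends only on $X$, and $B\in\mathbb R^{(a+a')\times a'}$ only on $Y$.

If $a=0$ or $a'=0$, the sign depends on one side only. If $A$ or $B$ lacks full column rank, which is also a one-sided condition, the minor is zero. In the remaining case, let $I,I'$ be the first row sets for which the square submatrices $A_I,B_{I'}$ are invertible. Then
$$\det[A\mid B]=\det A_I\cdot\det B_{I'}\cdot\det\big[AA_I^{-1}\mid BB_{I'}^{-1}\big].$$
Each of $I$, $I'$ and the first two factors depends on one side only. The matrices $AA_I^{-1}$ and $BB_{I'}^{-1}$ each consist of an identity block and $aa'\le g$ further entries. For each of the $O(1)$ pairs $(I,I')$, the last factor is a fixed polynomial in these entries. So its sign is given by atomic tests. $\Box$

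### 4.2 From subspaces to points

Fix a linear subspace $U$ of dimension at most $g$ and a number $M\ge1$. Let $\Pi$ be the orthogonal projection onto $U$, and let $\Pi^\perp=I-\Pi$. We use orthonormal coordinates on $U$. Set
$$\eta=\varepsilon/6,\qquad \theta=\eta/(\kappa\sqrt g),\qquad \mathcal E=\theta\mathbb Z^{\dim U}\cap[-1,1]^{\dim U}\subset U.$$

For a data object $X$, the flat $\Pi^\perp(\mathrm{aff}\,X)$ has dimension at most $k$. Cover its points of Euclidean norm at most $M+1$ by $O((M/\theta)^k)$ cubes of side $\theta$ in that flat. For a cube $C$ with center $w_C$, define the slice
$$X_C=\{x\in X:\Pi^\perp x\in C\}.$$
Every $x\in X_C$ satisfies $\|\Pi^\perp x-w_C\|\le\eta$. We slice a query $Y$ in the same way into $O((M/\theta)^\ell)$ sets $Y_{C'}$.

Data and queries are now transformed differently:
$$P(X)=\{(\Pi X_C+e,\ \ w_C-e):\ X_C\ne\emptyset,\ e\in\mathcal E\}, \tag{6}$$
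$$Q(Y)=\{(\Pi Y_{C'},\ \ w_{C'}):\ Y_{C'}\ne\emptyset\}. \tag{7}$$
The first component of a pair is its *shadow*, a polyhedron in $U$. The second is its *tag*, a point of $\mathbb R^d$. Two shadows *match* if they contain points at maximum-norm distance at most $\theta$.

Suppose $x\in X_C$ and $y\in Y_{C'}$ witness a match. In the identity
$$(x-y)-\big((w_C-e)-w_{C'}\big)=(\Pi x+e-\Pi y)+(\Pi^\perp x-w_C)-(\Pi^\perp y-w_{C'}),$$
each term on the right has norm at most $\eta$. Hence
$$\Big|\ \|x-y\|-\|(w_C-e)-w_{C'}\|\ \Big|\le3\eta. \tag{8}$$
Among pairs with matching shadows, it thus suffices to search the tags.

**Lemma 3.** *Fix $\gamma\in(0,1]$. For $N$ data objects and an anchor $U$, there is a structure with space $(dM)^{O(1)}N^{1+\sigma+\gamma}$ and query time $(dM)^{O(1)}N^{\tau+\gamma}$ such that:*

- *every reported object is $(1+\varepsilon)c$-near $Y$;*
- *if some $x\in X_i$ and $y\in Y$ satisfy $\|x-y\|\le1$ and $|\Pi^\perp y|\le M$, then an object is reported with probability at least $0.9$.*

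*The exponents $O(1)$ do not depend on $\gamma$.*

**Proof:** The sets $P(X_i)$ contain $(dM)^{O(1)}N$ pairs in total. By Lemma 2, we can apply Lemma 1 to these pairs with the matching predicate. On the tags of each canonical subset, build a point structure for radius $1+3\eta$.

For every pair in $Q(Y)$, retrieve the canonical subsets that match its shadow, and query their point structures with its tag. The bounds on space and time follow from (2), (3) and $\rho\le\tau$. By (8), a reported tag belongs to an object at distance at most $c(1+3\eta)+3\eta\le(1+\varepsilon)c$ from $Y$.

Now let $x,y$ be as in the second claim. Since $|x-y|\le1$, we have $|\Pi^\perp x|\le M+1$. So $x$ and $y$ lie in slices $X_C$ and $Y_{C'}$. Round the coordinates of $\Pi(y-x)$ toward zero to obtain $e\in\mathcal E$. The corresponding shadows match, with witnesses $x,y$. By (8), their tags are within distance $1+3\eta$. The queried point structure containing this data pair therefore succeeds with probability at least $0.9$. $\Box$

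### 4.3 Choosing an anchor

For a tuple $J$ of $\ell+1$ indices, let $U_J$ be the linear span of $\bigcup_{j\in J}X_j$. Its dimension is at most $g$. Let $\Pi_J^\perp$ be the projection onto its orthogonal complement. The next lemma uses the classical maximum-volume argument; compare [6] and [18, Lemma 3.3].

**Lemma 4.** *For every query $Y$ and nonempty $T\subseteq[n]$, there is $J\in T^{\ell+1}$ such that*
$$|\Pi_J^\perp y|\le(\ell+1)\,|x-y|\qquad\text{for all } y\in Y,\ j\in T,\ x\in X_j.$$

**Proof:** Let $L$ be the linear span of $Y$, of dimension $m\le\ell+1$. The case $m=0$ is trivial. Let $W$ be the set of points of $L$ within Euclidean distance 1 of $\mathrm{span}\,X_j$ for some $j\in T$. For an integer $h\ge1$, the set $W_h=\{y\in W:|y|\le h\}$ is compact and contains the unit ball of $L$.

Choose $y_1,\dots,y_m\in W_h$ maximizing the absolute determinant in $L$. By Cramer's rule, every $y\in W_h$ is a combination of them with coefficients in $[-1,1]$. Let $J_h$ list indices witnessing $y_1,\dots,y_m\in W$, padded to length $\ell+1$. Then $|\Pi_{J_h}^\perp y_a|\le1$ for each $a$, so $|\Pi_{J_h}^\perp y|\le\ell+1$ on $W_h$.

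Some tuple $J$ equals $J_h$ for infinitely many $h$. For this tuple, the bound holds on all of $W$. Finally, for $x,y$ as in the statement, $y/s\in W$ whenever $s>|x-y|$. Letting $s$ decrease to $|x-y|$ gives the claim. $\Box$

To find the objects that an anchor does not serve, we use a coarse test. Fix $\delta\in(0,1)$ and set
$$p=k+\ell+2,\qquad K=\lceil3/\delta\rceil,\qquad \theta_0=10\sqrt{pK},\qquad R=\theta_0p^2n^\delta.$$
Draw independent $p\times d$ matrices $G_1,\dots,G_K$ with standard normal entries. We say that $X$ *collides* with $Y'$ if, for each $a\le K$, there are $x\in X$ and $y\in Y'$ with $|G_a(x-y)|_\infty\le\theta_0$. By Lemma 2, collision is a $g$-dimensional predicate. The number $K$ affects only the number of atomic tests.

**Lemma 5.** *Fix a query $Y$ and points $x^*\in X_{i^*}$, $y^*\in Y$ with $\|x^*-y^*\|\le1$. With probability at least $0.99-n^{-2}$, the following hold for all $Y'\subseteq Y$:*

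- *(a) if $y^*\in Y'$, then $X_{i^*}$ collides with $Y'$;*
- *(b) if any $X_i$ collides with $Y'$, then $|x-y|\le R$ for some $x\in X_i$ and $y\in Y'$.*

**Proof:** The mean of $\sum_a|G_a(x^*-y^*)|^2$ is at most $pK$. By Markov's inequality, (a) holds with probability at least $0.99$.

For (b), let $\Gamma$ be a $p\times p$ standard Gaussian matrix. The distance from one column to the span of the others is distributed as $|N(0,1)|$. With probability at least $1-n^{-\delta}$, all $p$ of these distances are at least $n^{-\delta}/p$. In that event, every $z$ satisfies
$$|\Gamma z|_\infty\ge \frac{|\Gamma z|}{\sqrt p}\ge\frac{n^{-\delta}|z|_\infty}{p^{3/2}}\ge\frac{n^{-\delta}|z|}{p^2}.$$

The space $V_i=\mathrm{span}(X_i\cup Y)$ has dimension at most $p$. In an orthonormal basis, the restriction of $G_a$ to $V_i$ is distributed as the first $\dim V_i$ columns of $\Gamma$. So, except with probability $n\cdot n^{-\delta K}\le n^{-2}$, every $i$ has an index $a$ for which $|z|\le p^2n^\delta|G_az|_\infty$ on $V_i$. Applying this to the witnesses of the collision for that $a$ gives (b). $\Box$

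### 4.4 The data structure

Set
$$M=\sqrt{\ell+1}\,(\ell+2)R=O(n^\delta),\qquad t=\lceil(\ell+3)n^\delta\ln n\rceil.$$

Given a query $Y$ and a tuple $J$, choose by a fixed rule an orthonormal basis $\{f_a\}$ of $\Pi_J^\perp(\mathrm{span}\,Y)$. The *outer pieces* for $J$ are the nonempty sets among
$$\{y\in Y:\ \pm\langle f_a,y\rangle\ge(\ell+2)R\}.$$
There are at most $2(\ell+1)$ of them, and each is an $\ell$-polyhedron. For $y\in Y$,
$$y\text{ in an outer piece}\ \Rightarrow\ |\Pi_J^\perp y|\ge(\ell+2)R,\qquad y\text{ in none}\ \Rightarrow\ |\Pi_J^\perp y|\le M. \tag{9}$$
Let $\mathrm{Out}(J)$ be the set of indices $i$ for which $X_i$ collides with an outer piece for $J$.

**Preprocessing:** We build a tree whose nodes carry index sets, with $[n]$ at the root. At a node with set $S$:

1. Draw a sample $T$ of $t$ independent uniform elements of $S$.
2. For each $J\in T^{\ell+1}$, build the structure of Lemma 3 on $S$, with anchor $U_J$ and $\gamma=\delta$.
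3. Build the structure of Lemma 1 on $S$ for the collision predicate, with $\gamma=\delta^2$.
4. Create a child for each canonical subset from step 3 that has size at most $n^{-\delta}|S|$.

The matrices $G_a$ are shared by all nodes. All other random choices are independent.

**Querying:** Start at the root. At a node with set $S$ and sample $T$:

1. Find, by trying all tuples, the first $J\in T^{\ell+1}$ with $\mathrm{Out}(J)\cap T=\emptyset$. If there is none, leave the node.
2. Query the structure anchored at $U_J$ with $Y$.
3. For each outer piece for $J$, retrieve the canonical subsets of the objects that collide with it. Visit those that are children, using the original query $Y$.

At the end, return any object that was reported. We can now state the main result.

**Theorem 1.** *Fix $k,\ell$ with $k+\ell\ge1$, and fix $\varepsilon,\delta>0$. Suppose the norm admits a $(c,\sigma,\rho)$ point structure. Then $(1+\varepsilon)c$-NN for $n$ $k$-polyhedra, with $\ell$-polyhedra as queries, can be solved with*
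$$\text{space}\ \ d^{O(1)}n^{1+\sigma+\delta}\qquad\text{and query time}\ \ d^{O(1)}n^{\max\left\{\rho,\ 1-\frac{1+\sigma}{(k+1)(\ell+1)}\right\}+\delta}.$$
*If the point structure can be built within its space bound, then so can this structure, in expectation.*

**Proof:** We prove the bounds with $O(\delta)$ in place of $\delta$, where the implied constant does not depend on $\delta$. Rescaling $\delta$ then gives the statement. By duplicating objects, we may assume that $n$ exceeds any given constant.

*Space.* A node at depth $h$ has $1\le|S|\le n^{1-h\delta}$, so $h\le1/\delta$. Applying (2) once per level gives
$$\sum_{S\text{ at depth }h}|S|^{1+\sigma}\le\big(O(n^{\delta^2})\big)^h\,n^{1+\sigma}=O(n^{1+\sigma+\delta}).$$
A node holds one range structure and at most $t^{\ell+1}$ anchored structures. Together they take space $d^{O(1)}n^{O(\delta)}|S|^{1+\sigma}$. Summing over the nodes gives the space bound. The construction time is bounded in the same way.

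*Query time.* Each visit makes at most $2(\ell+1)$ collision queries. Counting visits with multiplicity, (3) gives
$$\sum_{S\text{ visited at depth }h}|S|^\tau\le\big(O(n^{\delta^2})\big)^h\,n^\tau=O(n^{\tau+\delta}).$$
Choosing $J$ takes time $d^{O(1)}t^{\ell+2}$. By Lemmas 1 and 3, a visit therefore costs $d^{O(1)}n^{O(\delta)}|S|^\tau$, excluding recursive calls. Summing gives the time bound.

*Correctness.* By Lemma 3, every reported object is $(1+\varepsilon)c$-near $Y$. Suppose that $\|x^*-y^*\|\le1$ with $x^*\in X_{i^*}$ and $y^*\in Y$. Fix matrices $G_a$ for which the conclusions of Lemma 5 hold, and fix the collision range structures. This determines the tree and all sets $\mathrm{Out}(J)$, while the samples remain independent.

Step 1 of the query always finds a tuple. Indeed, take $J$ from Lemma 4, and suppose $j\in T\cap\mathrm{Out}(J)$. By Lemma 5(b), some point $y$ of an outer piece is within Euclidean distance $R$ of $X_j$. Then $|\Pi_J^\perp y|\le(\ell+1)R$, which contradicts (9).

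Call the sample at a node *good* if, for every $J\in[n]^{\ell+1}$,
$$\mathrm{Out}(J)\cap T=\emptyset\quad\Longrightarrow\quad|\mathrm{Out}(J)\cap S|\le n^{-\delta}|S|.$$
This is the net property of [11, 15]. By a union bound, it fails with probability at most $n^{\ell+1}\exp(-tn^{-\delta})\le n^{-2}$.

Consider a visited node that contains $i^*$ and has a good sample. Let $J$ be the tuple chosen there. There are two cases.

- If $y^*$ lies in no outer piece, then $|\Pi_J^\perp y^*|\le M$ by (9). By Lemma 3, step 2 reports an object with probability at least $0.9$.
- Otherwise, take the first outer piece containing $y^*$. By Lemma 5(a), one of the canonical subsets retrieved for it contains $i^*$. This subset lies in $\mathrm{Out}(J)\cap S$, so its size is at most $n^{-\delta}|S|$. It is therefore a child, and it is visited.

Follow this rule from the root. The resulting path has at most $1+1/\delta$ nodes, and each is determined by the samples at its ancestors. So all samples on the path are good, except with probability $(1+1/\delta)n^{-2}$. When they are, the path ends in the first case. The path does not depend on the randomness inside the anchored structures.

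The total failure probability is thus at most $0.01+0.1+(2+1/\delta)n^{-2}$, which is below $1/3$ for large $n$. $\Box$

## 5 Extension to Curved Objects

Polyhedrality was needed only for the parameter count in Lemma 2. Call a semialgebraic subset of a $k$-flat a *$(k,b)$-patch* if it has complexity at most $b$ in affine coordinates on the flat. For example, the image of a polynomial map $\mathbb R^s\to\mathbb R^d$ of degree $e$ is a patch, with $k<\binom{s+e}{e}$ and with $b$ depending only on $s$ and $e$.

**Theorem 2.** *For all $k,\ell,b$ there is a constant $g'\ge2$ such that Theorem 1 holds for $(k,b)$-patches as data and $(\ell,b)$-patches as queries, with query exponent $\max\{\rho,\,1-(1+\sigma)/g'\}+\delta$. The constant $g'$ does not depend on $d$, $\varepsilon$ or $\delta$.*

**Proof:** Each set to which Section 4 applies Lemma 2 is obtained by intersecting an object with at most $2\max\{k,\ell\}+1$ halfspaces and mapping it affinely to dimension at most $\max\{p,g\}$. By quantifier elimination, such a set has complexity bounded in terms of $k,\ell,b$. It is therefore described by one of finitely many formulas, together with at most $g'=g'(k,\ell,b)$ real coefficients.

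The choice of formula is a one-sided condition. For each pair of formulas, the predicate in Lemma 2 is semialgebraic in the coefficients, again by quantifier elimination. So matching and collision are $g'$-dimensional predicates. We use $g'$ in Lemma 1 and in the definition of $\tau$. Anchors still have dimension at most $g$, and all other steps of Section 4 are unchanged. $\Box$

## 6 Comparisons

### 6.1 Concrete exponents

In this subsection we omit factors $d^{O(1)}n^\delta$, which also absorb the $N^{o(1)}$ in Fact 1. At $\sigma=0$, Fact 1 gives $\rho=(2c^2-1)/c^4$ in $\ell_2$ and $\rho=(2c-1)/c^2$ in $\ell_1$. Both are below 1 for every $c>1$. In these norms, Theorems 1 and 2 therefore give sublinear query time in almost linear space for every approximation factor above 1.

For $c=2$ in $\ell_2$ and $c=4$ in $\ell_1$, the condition in Fact 1 reads $4\sqrt\rho+3\sqrt\sigma\ge\sqrt7$. It holds for $\rho=\max\{0,(1-\sigma)/2\}$. Hence $\tau=1-(1+\sigma)/g$ for all $0\le\sigma\le g-1$. The two ends of this tradeoff are as follows.

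| Data | Query | Query time at space $n$ | Space at query time $n^{\delta}$ |
|---|---|---|---|
| lines or segments | point | $n^{1/2}$ | $n^2$ |
| $k$-flats or $k$-simplices | point | $n^{k/(k+1)}$ | $n^{k+1}$ |
| lines or segments | line or segment | $n^{3/4}$ | $n^4$ |
| $k$-polyhedra | $\ell$-polyhedron | $n^{1-1/g}$ | $n^{g}$ |

### 6.2 Sparse regression

In online affine or convex sparse regression, a query must be approximated by an affine or convex combination of $s\ge2$ out of $N$ stored atoms. Given a point structure with $\sigma=0$, Har-Peled, Indyk and Mahabadi [14] use space about $N^s$ and query time about $N^{s-1+\rho}$.

Apply Theorem 1 to the at most $N^s$ induced flats or simplices, with $k=s-1$ and $\ell=0$. For each residual level $r$, we obtain
$$\text{space } d^{O(1)}N^{s+\delta}\qquad\text{and query time } d^{O(1)}N^{\max\{s\rho,\ s-1\}+\delta}.$$
For every $0<\rho<1$, we have $\max\{s\rho,s-1\}<s-1+\rho$. Once $s\ge1/(1-\rho)$, our exponents approach those that [14] obtain in constant dimension.

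### 6.3 The two terms for point queries

Points are $k$-polyhedra. Beating the best point exponent at a given space and approximation would therefore improve ordinary near neighbor search.

For $\ell=0$, the second term in (5) is tied to Hopcroft's problem: decide whether any of $m$ points in $\mathbb R^g$ lies on any of $n$ hyperplanes. The classical time bound is $(mn)^{g/(g+1)}+m+n$, up to logarithmic factors [9, 10]; see [8] for background.

**Proposition 1.** *Let $g=k+1$ and $0\le\tau'<1-(1+\sigma)/g$. Suppose that, for some $c$, Euclidean $c$-NN for $k$-flats and point queries in $\mathbb R^g$ has preprocessing time $O(n^{1+\sigma})$ and query time $O(n^{\tau'})$. Then Hopcroft's problem with integer inputs and $m=\lceil n^{1+\sigma-\tau'}\rceil$ has a randomized algorithm with running time $(mn)^{g/(g+1)}n^{-\Omega(1)}$.*

**Proof:** An integer point off an integer hyperplane $\langle a_i,x\rangle=b_i$ is at distance at least $1/|a_i|$ from it. Choose $0<r<\min_i1/(c|a_i|)$, build the structure, and query all $m$ points. Every report is an incidence. If an incidence exists, one is reported with probability at least $2/3$.

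The total time is $O(n^{1+\sigma})$. The assumption on $\tau'$ is equivalent to $(2+\sigma-\tau')\,g/(g+1)>1+\sigma$, which gives the claim. $\Box$

## 7 Conclusion

We have reduced near neighbor search among low-dimensional flats, convex hulls and polynomial manifolds to near neighbor search among points, in any norm and with almost no increase in the space exponent. For polyhedral data and point queries, the query exponent is the larger of the point search exponent and the classical point–hyperplane exponent.

The results are asymptotic, and the constants depend heavily on $k$, $\ell$, $\varepsilon$ and $\delta$. We do not know whether the term $1-(1+\sigma)/g$ is best possible when both $k$ and $\ell$ are positive.
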